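# Optimal Oracle Complexities of Bilinear Saddle Point Problems with a Prescribed Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\min_x\max_y\, p(x)+x^TBy-q(y)$ with smooth strongly convex $p,q$ when the spectrum of $B$ is known to lie in a given compact set $\Sigma$. Existing bounds for this problem use only the extreme singular values of $B$. We determine how the complexity depends on the whole set.

Let $E(t)$ be the least degree of a polynomial that equals $1$ at the origin and has modulus at most $1/2$ on $\Sigma\cap\{|\lambda|\ge t\}$. Under mild nondegeneracy conditions, the optimal number of products with $B$ for small $\varepsilon$ is
$$\Theta\Big(\sup_{\mu\le t\le\delta\sqrt\kappa}\frac{t\,E(t)}{\delta}\,\log\frac1\varepsilon\Big),$$
with constants independent of $\Sigma$. Here $\mu$ and $\delta$ are the nominal and effective strong convexity parameters, and $\kappa$ is the larger effective condition number of $p$ and $q$. One deterministic algorithm attains this bound together with the optimal numbers of calls of $\nabla p$ and $\nabla q$. The lower bounds hold for randomized methods with arbitrary queries.

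## 1 Introduction

The subject of this paper is the bilinear saddle point problem
$$\min_x\max_y\ F(x,y):=p(x)+x^TBy-q(y),\tag{1}$$
where $p$ is $L_p$-smooth and $\mu_p$-strongly convex, and $q$ is $L_q$-smooth and $\mu_q$-strongly convex. Calls of $\nabla p$, calls of $\nabla q$ and products with $B$ or $B^T$ are counted separately.

Borodich, Kormakov, Kovalev, Beznosikov and Gasnikov [1] separate the gradient calls from the products by solving a quadratic subproblem in each accelerated step. Their bound on products is the smaller of two expressions, one involving $\|B\|$ and one involving the condition number of $B$. Kovalev and Borodich [2] later found the optimal bound in terms of the extreme singular values. However, the cost of a quadratic subproblem depends on the entire spectrum, and more than its endpoints is often known.

**Couplings with two scales.** Suppose $B$ is the sum of a small matrix and a heavily weighted constraint matrix with a spectral gap. Its singular values then form two clusters, each of which may contain arbitrarily many values.

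**Networks with communities.** The Laplacian of a graph made of weakly connected dense groups has a cluster of small eigenvalues far below the rest.

**Symmetric couplings.** A symmetric $B$ may have a negative part much smaller than its positive part. Singular values do not record this.

For linear systems, the value of such information is described by polynomial approximation [8, 9]. In (1), unknown nonlinear maps act between successive products with $B$ and mix its eigenspaces. This leads to our question:

*How many products with $B$ does (1) require when the spectrum of $B$ lies in a given set?*

| Information about $B$ | Bound of [2] | This paper (upper and lower bound) |
|---|---|---|
| Singular values in $[m,L]$ | $L/\delta$ | $L/\delta$ |
| Singular values in $[0,s]\cup[b,L]$ | $L/\mu$ | $\frac Lb\big(\sqrt\kappa+\frac s\mu\log\frac bs\big)$ |
| Symmetric, eigenvalues in $[-\nu,L]$ | $L/\mu$ | $\sqrt{L(\nu+\min\{L,T\})}/\mu$ |
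| Symmetric, eigenvalues in $[m,L]$ | $L/\delta$ | $\sqrt{L\min\{L,T\}}/\delta$ |
| **General set $\Sigma\subset[-L,L]$** | $L/\delta$ | $\sup_{\mu\le t\le T}tE(t)/\delta$ |

*Table 1. Numbers of products with $B$, without the factor $\log\frac1\varepsilon$. Here $T=\delta\sqrt\kappa$. Notation and assumptions are in Section 1.2, and the parameter ranges are in Corollary 2.*

### 1.1 Contributions and related works

- **A formula for general spectra.** We determine the number of products up to an absolute constant. The set may have any number of components and any number of scales.
- **An algorithm.** It attains this number and both optimal gradient counts at once (Theorem 3). When $B$ has the two-cluster spectrum in Table 1 with $s=\mu$ and $b=L/2$, it improves $L/\mu$ to $\sqrt\kappa+\log(L/\mu)$.
- **Lower bounds.** We convert each obstruction to polynomial approximation into a hard saddle point problem with spectrum in the prescribed set (Theorem 4).
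- **The limits of complexity separation.** For an interval $[0,L]$ of singular values, the number of products does not depend on $L_p$ or $L_q$. The formula shows that this is a special property of that set.

Section 4 compares these results with earlier work and identifies the ideas we borrow.

### 1.2 Preliminaries

We first treat symmetric $B$. Section 3.1 shows that this includes arbitrary matrices with prescribed singular values.

**Assumption 1.** The matrix $B\in\mathbb R^{d\times d}$ is symmetric, and its eigenvalues lie in a known nonempty compact set $\Sigma\subset\mathbb R$.

**Notation.** Let $\lambda_0$ be a point of $\Sigma$ of least modulus, and let $m=|\lambda_0|$. Following [2], put
$$\delta_x=\mu_p+\frac{m^2}{L_q},\qquad \delta_y=\mu_q+\frac{m^2}{L_p},\qquad \kappa_x=\frac{L_p}{\delta_x},\qquad \kappa_y=\frac{L_q}{\delta_y}.$$
Also put
$$\mu=\sqrt{\mu_p\mu_q},\qquad \delta=\sqrt{\delta_x\delta_y},\qquad \kappa=\max\{\kappa_x,\kappa_y\},\qquad T=\delta\sqrt\kappa.$$
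If $0\in\Sigma$, then $\delta=\mu$ and $\kappa_x,\kappa_y$ are the usual condition numbers.

For $t>0$, let $\Sigma_t=\{\lambda\in\Sigma:|\lambda|\ge t\}$. Using real polynomials $r$, define
$$E(t)=\min\{\deg r:\ r(0)=1,\ |r|\le\tfrac12\text{ on }\Sigma_t\},\qquad K=\sup_{\mu\le t\le T}\frac{tE(t)}{\delta}.\tag{2}$$
The function $E$ is finite and nonincreasing. It vanishes exactly when $\Sigma_t$ is empty.

Methods start at the origin. With $(x^*,y^*)$ the saddle point, a pair $(\hat x,\hat y)$ is an *$\varepsilon$-solution* if
$$\delta_x\|\hat x-x^*\|^2+\delta_y\|\hat y-y^*\|^2\le\varepsilon\big(\delta_x\|x^*\|^2+\delta_y\|y^*\|^2\big).$$

**Assumption 2.** The functions $p,q$ have the known constants stated after (1), with $\mu_p,\mu_q>0$ and $\kappa_x,\kappa_y\ge2$.

The last condition can be arranged by enlarging $L_p,L_q$. We have $T^2=\max\{L_p\delta_y,L_q\delta_x\}$ and $\delta^2=\mu^2+m^2(\delta_x/L_p+\mu_q/L_q)\le\mu^2+m^2$. Therefore
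$$\delta/\sqrt2\le\max\{\mu,m\}\le T.\tag{3}$$

**Assumption 3.**

- (a) Some point of $\Sigma$ has modulus in $[\mu,T]$.
- (b) Some $\lambda_1\in\Sigma$ satisfies $m\le|\lambda_1-\lambda_0|\le2m$.

Part (a) is used only for the upper bound, and it is automatic if $m\ge\mu$. Part (b) is used only for the lower bound, and it is automatic if $0\in\Sigma$ or $\Sigma=-\Sigma$.

Rescaling $x$ and $y$ by positive scalars multiplies $\Sigma,\mu,\delta,T$ by a common factor. It does not change $\kappa_x,\kappa_y,K$ or the accuracy criterion.

## 2 Optimal Algorithm

In this section we rescale so that $\delta_x=\delta_y=1$. Then $L_p=\kappa_x$, $L_q=\kappa_y$ and $T=\sqrt\kappa$.

### 2.1 Idea

The first step replaces $B$ by a coupling of smaller norm. For a polynomial $\rho$ with $\rho(0)=1$, consider the polynomial matrix
$$A_\rho(\lambda)=\begin{pmatrix}\lambda\rho(\lambda)&T(1-\rho(\lambda))\\ T(1-\rho(\lambda))&-T^2(1-\rho(\lambda))/\lambda\end{pmatrix}.$$
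For every such $\rho$ and every vector $h$,
$$A_\rho(B)\begin{pmatrix}h\\ Bh/T\end{pmatrix}=\begin{pmatrix}Bh\\0\end{pmatrix}.\tag{4}$$
So we may add variables $u\approx Bx/T$ and $v\approx By/T$, and couple $(x,u)$ to $(y,v)$ through $A_\rho(B)$. At the solution, $Bx^*=\nabla q(y^*)$ and $By^*=-\nabla p(x^*)$. The new variables can therefore be initialized from gradients.

A polynomial that makes $A_\rho$ small on $\Sigma$ may be too expensive to apply in every step. The second step splits it into large cheap pieces and small expensive ones.

**Definition.** A *schedule* consists of a decomposition $A_\rho=\sum_kA_k$ into finitely many symmetric polynomial matrices, numbers $M_k>0$, and integers $N_k\ge1$, such that
$$\max_{\lambda\in\Sigma}\|A_k(\lambda)\|\le M_k,\qquad \sum_k\frac{M_k}{N_k}\le\frac1{16}.$$
Its *cost* is $\sum_kN_k\deg A_k$.

For $Z=(x,u,y,v)$, define the skew-symmetric operators
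$$S_kZ=\big(A_k(B)(y,v),\ -A_k(B)(x,u)\big),\qquad\|S_k\|\le M_k.$$

The third step lets each of the terms $p,q,S_1,S_2,\dots$ refresh an affine model of itself on its own partition of the time interval $[0,1)$.

**Algorithm 1 (one epoch).** The input is $(x^0,y^0)$ and a schedule. Set
$$Z^0=\big(x^0,\ \nabla q(y^0)/T,\ y^0,\ -\nabla p(x^0)/T\big).$$
At time $\tau\in[0,1)$, let $Z(\tau)$ be the zero of the sum of the following models.

1. **Model of $p$.** Let $N_p=\lceil8\sqrt{\kappa_x}\rceil$, $\tau_i=(i/N_p)^2$, $h_i=\tau_i-\tau_{i-1}$ and $a_0=x_f^0=x^0$. On $[\tau_{i-1},\tau_i)$, the model acts in the $x$-component and equals
$$\nabla p(x_g^i)+\frac{x-a_{i-1}}{16h_i},\qquad\text{where }x_g^i=\frac{\tau_{i-1}x_f^{i-1}+h_ia_{i-1}}{\tau_i}.$$
At time $\tau_i$, let $a_i$ be the mean of $x(\tau)$ on this interval, and let $x_f^i$ be its mean on $[0,\tau_i)$.
2. **Model of $q$.** Do the same in the $y$-component, with $N_q=\lceil8\sqrt{\kappa_y}\rceil$.
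3. **Model of $S_k$.** Use $N_k$ equal intervals and an anchor $W_k$, initially $Z^0$. The model is $S_kW_k+M_k(Z-W_k)$. At the end of an interval on which $Z(\tau)$ has mean $\tilde Z$, set
$$W_k\leftarrow\tilde Z-S_k(\tilde Z-W_k)/M_k.$$

The output $(\bar x,\bar y)$ is the mean of $(x(\tau),y(\tau))$ on $[0,1)$.

The trajectory is piecewise constant and changes only at the finitely many breakpoints. Each new value solves a diagonal linear system with positive coefficients, which needs no oracle calls.

### 2.2 Complexity

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 repeatedly with any schedule, using each output as the next input. After $\lceil\log_2((1+\kappa)/\varepsilon)\rceil$ epochs, the output is an $\varepsilon$-solution.

The proof is in Appendix A.2.

**Cost of an epoch.** One epoch uses $N_p+1$ gradients of $p$ and $N_q+1$ gradients of $q$. It applies $S_k$ at most $2N_k$ times, and each application takes at most $4\deg A_k$ products with $B$. It remains to find a cheap schedule.

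**Theorem 2.** Under Assumptions 1, 2 and 3(a), there is a schedule of cost $\mathcal O(K)$. It depends only on $\Sigma$ and the known constants.

The proof is in Appendix A.3. The difficulty is that (2) says nothing about $r$ on $(-t,t)$. We show that a polynomial of least degree is automatically well behaved there.

**Overall complexity.** Theorems 1 and 2 give the following bounds.

**Theorem 3.** Under Assumptions 1, 2 and 3(a), for $\varepsilon\in(0,1)$, an $\varepsilon$-solution of (1) can be found with
$$\mathcal O\Big(\sqrt{\kappa_x}\log\frac\kappa\varepsilon\Big)\text{ calls of }\nabla p,\qquad \mathcal O\Big(\sqrt{\kappa_y}\log\frac\kappa\varepsilon\Big)\text{ calls of }\nabla q,$$
and
$$\mathcal O\Big(K\log\frac\kappa\varepsilon\Big)\text{ products with }B.$$
All constants are absolute.

**Remark 1.** If Assumption 3(a) fails, add the point $\mu$ to $\Sigma$. This changes only the term $t=\mu$ in (2). For $\Sigma\subset[-L,L]$, the polynomial $(1-\lambda/\mu)r^j$ with $j=\lceil\log_2(2+2L/\mu)\rceil$ shows that Theorem 3 still holds with $1+K\log(2+L/\mu)$ in place of $K$.

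## 3 Particular Classes of Couplings

### 3.1 General matrices with prescribed singular values

Let $B$ be any matrix with singular values in a compact set $\mathcal S\subset[0,\infty)$. If $B$ is not square, include $0$ in $\mathcal S$. Put $X=(x,y')$ and $Y=(x',y)$, and consider
$$\min_X\max_Y\ p(x)+\frac{\mu_p}2\|y'\|^2+X^T\begin{pmatrix}0&B\\B^T&0\end{pmatrix}Y-\frac{\mu_q}2\|x'\|^2-q(y).$$
This is (1) together with an independent problem whose solution is zero. Its coupling is symmetric, with spectrum in $\mathcal S\cup(-\mathcal S)$. Conversely, every symmetric matrix with spectrum in that set has singular values in $\mathcal S$. This proves the following statement.

**Corollary 1.** Theorem 3 and the lower bounds of Theorem 4 below apply to matrices with singular values in $\mathcal S$, with $\Sigma=\mathcal S\cup(-\mathcal S)$ and with products by $B$ and $B^T$ counted together. Assumption 3(b) always holds in this case.

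### 3.2 Intervals and clusters

**Corollary 2.** The order of $K$ is as listed in Table 1 in the following ranges:

- rows 1 and 4, for $L\ge\max\{2m,\mu\}$;
- row 2, for $\mu\le s\le T$ and $2T\le b\le L/2$;
- row 3, for $0\le\nu\le L$ and $L\ge\mu$.

The proof is in Appendix A.5.

Row 2 shows what the schedule achieves. Separating the clusters to constant accuracy costs about $L/b$ products and is done about $\sqrt\kappa$ times per epoch. Resolving the lower cluster costs an extra factor $\log(b/s)$, but is done only about $s/\mu$ times.

## 4 Discussion of the Results and Related Works

### 4.1 Lower bounds

A *method* may be randomized and may submit arbitrary vectors to any oracle. Its total number of calls is bounded by some finite number independent of the dimension. The number of gradient calls may thus be arbitrarily larger than the number of products.

**Theorem 4.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let Assumptions 1, 2 and 3(b) hold, and let $\varepsilon\le\varepsilon_0$. Suppose a method finds an $\varepsilon$-solution of every instance, in every dimension, with probability at least $1/2$. Then in the worst case it needs
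$$\Omega\Big(K\log\frac1\varepsilon\Big)\text{ products with }B.$$
It also needs $\Omega(\sqrt{\kappa_x}\log\frac1\varepsilon)$ calls of $\nabla p$ and $\Omega(\sqrt{\kappa_y}\log\frac1\varepsilon)$ calls of $\nabla q$. All constants are absolute.

The proof is in Appendix A.4. For $\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$, all three bounds match Theorem 3.

The lower bounds of Zhang, Hong and Zhang [3] and of [2] choose a convenient spectrum subject to constraints on its endpoints. They do not apply when the admissible set is prescribed.

Our proof draws on three earlier ideas. Inserting delays into Nesterov's chain [14] appears in Scaman et al. [5]. Obtaining hard spectra from polynomial inapproximability appears in Chewi et al. [11] and in Dereziński, Epperly and Meyer [12]; the latter treat general spectral sets for functions of a single matrix. Gradually revealing a rotation-invariant instance is standard in matrix-vector lower bounds [11, 12, 17]. What we add is a way to join about $t/\delta$ obstructions in series with only a constant loss in the size of the solution. This produces the product $tE(t)/\delta$.

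### 4.2 Sliding and complexity separation

Gradient sliding is due to Lan [13]. It was developed for (1) in [1, 2], and Podlipnova et al. [4] obtain optimal separate bounds for nonlinear couplings. The models in Algorithm 1 use Nesterov's averaging [14] and Tseng's correction [15]. The recursive method of [2] also handles sums of $n$ operators, but its bound contains the factor $6^n$. Our schedules can have unboundedly many pieces, so we use an additive error estimate instead.

In the first row of Table 1 with $m=0$, the product $tE(t)$ has the same order at all scales up to $L$. This is why $\kappa$ disappears from the bound. In the second row, the number of products must grow as $\sqrt\kappa$ once the first term dominates, however many gradients the method computes.

### 4.3 Polynomial methods

The dependence of Krylov methods on clustered spectra is classical [8, 9]. For isotropic quadratic $p,q$ and symmetric $B$, problem (1) is a shifted Hermitian system of the kind studied by Freund [10]. Chebyshev preconditioning gives optimal methods for decentralized and affinely constrained minimization [5, 6], and Li and Grigas [7] give a direct form of spectral acceleration. The real-rootedness used in Lemma 3 is a known property of extremal residual polynomials [16]. To our knowledge, no earlier work characterizes the complexity of (1) for general spectral sets.

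### 4.4 Limitations

We count oracle calls in exact arithmetic and do not charge for computing the schedule from $\Sigma$. The constants are not optimized. The lower bound uses high dimensions and unrestricted multiplicities, so it does not rule out gains from learning a few simple outlying eigenvectors.

## A Missing Proofs

### A.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\|g\|_a=\max_{\Sigma_a}|g|$, with value $0$ if $\Sigma_a$ is empty. The Bregman divergence of $p$ is $\mathrm D_p$, and similarly for $q$.

### A.2 Proof of Theorem 1

We use the normalization of Section 2. Put $\iota(x,y)=(x,Bx/T,y,By/T)$.

**Lemma 1.** For all $x',y'$, the output of an epoch satisfies
$$F(\bar x,y')-F(x',\bar y)\le\tfrac1{16}\|Z^0-\iota(x',y')\|^2.$$

*Proof.* Let $Z'=\iota(x',y')$. Denote the values of the models at $Z(\tau)$ by $G_p(\tau),G_q(\tau),G_k(\tau)$.

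We start with $p$. We have $x_f^i-x_g^i=h_i(a_i-a_{i-1})/\tau_i$ and $\kappa_xh_i^2/\tau_i\le4\kappa_x/N_p^2\le1/16$. Smoothness at $x_g^i$, followed by convexity, gives
$$\tau_ip(x_f^i)\le\tau_{i-1}p(x_f^{i-1})+h_ip(x')+h_i\langle\nabla p(x_g^i),a_i-x'\rangle+\tfrac1{32}\|a_i-a_{i-1}\|^2.$$
By Jensen's inequality,
$$\int_{\tau_{i-1}}^{\tau_i}\langle G_p,x-x'\rangle\,d\tau\ge h_i\langle\nabla p(x_g^i),a_i-x'\rangle+\tfrac1{16}\langle a_i-a_{i-1},a_i-x'\rangle.$$
The last term equals $\frac1{32}(\|a_i-a_{i-1}\|^2+\|a_i-x'\|^2-\|a_{i-1}-x'\|^2)$. Summing over $i$ gives
$$\int_0^1\langle G_p,x-x'\rangle\,d\tau\ge p(\bar x)-p(x')-\tfrac1{32}\|x^0-x'\|^2.\tag{5}$$
The same holds for $q$.

Now consider an interval of $S_k$, with mean $\tilde Z$, old anchor $W$ and new anchor $W^+$. On it, $G_k-S_kZ=(M_kI-S_k)(Z-W)$. The function $Z\mapsto\langle(M_kI-S_k)(Z-W),Z-Z'\rangle$ is convex, so its mean on the interval is at least
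$$M_k\langle W^+-W,\tilde Z-Z'\rangle=\frac{M_k}2\big(\|W^+-Z'\|^2-\|W-Z'\|^2+\|\tilde Z-W\|^2-\|\tilde Z-W^+\|^2\big).$$
Also $\|\tilde Z-W^+\|\le\|\tilde Z-W\|$, because $\|S_k\|\le M_k$. Hence
$$\int_0^1\langle G_k-S_kZ,Z-Z'\rangle\,d\tau\ge-\frac{M_k}{2N_k}\|Z^0-Z'\|^2.\tag{6}$$

The operator $S=\sum_kS_k$ is skew-symmetric, and (4) gives $SZ'=(By',0,-Bx',0)$. Thus
$$\int_0^1\langle SZ,Z-Z'\rangle\,d\tau=\int_0^1\langle SZ',Z-Z'\rangle\,d\tau=\langle\bar x,By'\rangle-\langle x',B\bar y\rangle.$$
Add this identity, (5), its counterpart for $q$, and (6) for all $k$. The models sum to zero at each time, and $\sum_kM_k/N_k\le1/16$. The claim follows. ∎

**Proof of Theorem 1.** Let $Z^*=\iota(x^*,y^*)$, $e_x=\bar x-x^*$ and $e_y=\bar y-y^*$. Put
$$\alpha_x=m^2/\kappa_y=1-\mu_p,\qquad\alpha_y=m^2/\kappa_x=1-\mu_q,$$
$$D=\mathrm D_p(\bar x,x^*)+\mathrm D_q(\bar y,y^*),\qquad R=\alpha_x\|e_x\|^2+\alpha_y\|e_y\|^2.$$
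Apply Lemma 1 at $(x^*+h_x,y^*+h_y)$, where $h_x=-\alpha_yB^{-1}e_y$ and $h_y=\alpha_xB^{-1}e_x$. If $m=0$, take $h_x=h_y=0$. In both cases
$$\kappa_x\|h_x\|^2+\kappa_y\|h_y\|^2\le R,\qquad \|\iota(h_x,h_y)\|^2\le R,$$
where the second inequality uses $\kappa_x,\kappa_y,T^2\ge2$.

By the optimality conditions, the left side of Lemma 1 equals
$$D+\langle e_x,Bh_y\rangle-\langle h_x,Be_y\rangle-\mathrm D_p(x^*+h_x,x^*)-\mathrm D_q(y^*+h_y,y^*)\ge D+R/2.$$
The right side is at most $(\|Z^0-Z^*\|^2+R)/8$. Therefore $4D+R\le\frac12\|Z^0-Z^*\|^2$.

Let $Z^+$ be the initial point of the next epoch. Strong convexity gives $\|e_x\|^2+\|e_y\|^2\le2D+R$. Smoothness and convexity give
$$\|\nabla p(\bar x)-\nabla p(x^*)\|^2+\|\nabla q(\bar y)-\nabla q(y^*)\|^2\le2T^2D.$$
Since $Z^*=(x^*,\nabla q(y^*)/T,y^*,-\nabla p(x^*)/T)$, we obtain
$$\|Z^+-Z^*\|^2\le4D+R\le\tfrac12\|Z^0-Z^*\|^2.$$
In the first epoch, $\|Z^0-Z^*\|^2\le(1+\kappa)(\|x^*\|^2+\|y^*\|^2)$. This proves the theorem. ∎

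### A.3 Proof of Theorem 2

In the next two lemmas, $a,w>0$ and $\gamma=1/a+1/w$.

**Lemma 2.** Suppose that $|g(0)|\le\|\lambda g\|_a/w$ for all polynomials $g$ of degree less than $n$. Then every polynomial $g=\sum_jg_j\lambda^j$ of degree at most $n$ satisfies
$$|g_j|\le\gamma^{j-1}\big(|g(0)|+\|g\|_a\big)/w\qquad(j\ge1).$$

*Proof.* Let $G_0=g$ and $G_j=(G_{j-1}-G_{j-1}(0))/\lambda$, so that $G_j(0)=g_j$. Put $s_j=|G_j(0)|+\|G_j\|_a$. For $j\ge1$ we have $\deg G_j<n$ and $\|\lambda G_j\|_a\le s_{j-1}$. Hence $|g_j|\le s_{j-1}/w$ and $\|G_j\|_a\le s_{j-1}/a$. Thus $s_j\le\gamma s_{j-1}$, and the claim follows. ∎

**Lemma 3.** Let $\omega(\lambda)$ be either the constant $w/a$ or the function $w/|\lambda|$. Suppose that some polynomial $\rho$ of degree at most $n$ satisfies $\rho(0)=1$ and $|\rho|\le\omega$ on $\Sigma_a$. Then it can be chosen so that, in addition,
$$|1-\rho(\lambda)|\le\frac{\gamma|\lambda|}{1-\gamma|\lambda|}\ \text{ for }|\lambda|<\frac1\gamma,\qquad 0\le\rho(\lambda)\le e^{\gamma|\lambda|}\ \text{ for }|\lambda|\le a.$$

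*Proof.* Take an admissible polynomial of least degree $k$, and write it as $\prod_i(1-b_i\lambda)$ with $b_i\in\mathbb C$. Replace each $b_i$ by its projection onto $[-1/a,1/a]$. For $\lambda\in\Sigma_a$, the point $1/\lambda$ lies in this segment, so $|1-b_i\lambda|=|\lambda|\,|1/\lambda-b_i|$ does not increase. The resulting polynomial $\rho$ is therefore admissible.

If some $g$ of degree less than $k$ had $|g(0)|>\|\lambda g\|_a/w$, then $g/g(0)$ would be admissible, contradicting minimality. So Lemma 2 applies. It bounds the $j$-th coefficient of $\rho$ in modulus by $\gamma^{j-1}(1+w/a)/w=\gamma^j$, which proves the first estimate.

On $[-a,a]$ all factors are nonnegative. Hence $0\le\rho(\lambda)\le\exp(-\lambda\sum_ib_i)=\exp(\rho'(0)\lambda)\le e^{\gamma|\lambda|}$. ∎

**Lemma 4.** Suppose $\Sigma$ contains a point of modulus $s>0$. Then there is a polynomial $\rho$ of degree less than $E(s)$ with $\rho(0)=1$ and $\|\lambda\rho\|_{2s}\le4s$, such that on all of $\Sigma$,
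$$|\lambda\rho|\lesssim s,\qquad|\rho|\lesssim1,\qquad|(1-\rho)/\lambda|\lesssim1/s.$$

*Proof.* Let $\lambda_s$ be that point, and let $r$ attain $E(s)$. The polynomial
$$\frac{r(\lambda)-r(\lambda_s)}{(1-r(\lambda_s))(1-\lambda/\lambda_s)}$$
equals $1$ at zero and has modulus at most $4s/|\lambda|$ on $\Sigma_{2s}$. Apply Lemma 3 with $a=2s$, $w=4s$ and $\omega=w/|\lambda|$, so that $\gamma=3/(4s)$.

Then $|\rho|\le e^{3/2}$ on $[-2s,2s]$, which gives the first two bounds. The third follows from the second when $|\lambda|\ge s$, and from the first estimate of Lemma 3 when $|\lambda|<s$. ∎

**Proof of Theorem 2.** Let $s=\max\{|\lambda|:\lambda\in\Sigma,\ |\lambda|\le T\}$. By Assumption 3(a) and (3), $s\ge\max\{\mu,m\}\ge1/\sqrt2$. Hence $sE(s)+TE(T)\le2K$.

If $T\le16s$, take $\rho$ from Lemma 4. Then $\|A_\rho\|\lesssim s$ on $\Sigma$, and $\deg A_\rho\le E(s)$. A single piece with $N_1\asymp s$ gives the required schedule.

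Now assume $T>16s$. We have $\Sigma\subset[-s,s]\cup\Sigma_T$. Define
$$V(\lambda)=\begin{pmatrix}0&T\\T&-T^2/\lambda\end{pmatrix},\qquad C_\infty=\begin{cases}0&\text{on }[-s,s],\\V&\text{on }\Sigma_T.\end{cases}$$
Note that $\|V\|\le2T$ on $\Sigma_T$, and $\|V\|\le2T^2/|\lambda|$ for $0<|\lambda|\le s$. We approximate $C_\infty$ in two ways. Estimates at $\lambda=0$ follow by continuity.

*An accurate approximation.* Let $w=\sqrt{sT}\ge4s$. Lemma 4, followed by Lemma 3 with $a=T$, gives a polynomial $g$ of degree less than $E(s)$ with $g(0)=1$ and
$$|g|\le w/|\lambda|\ \text{ on }\Sigma_T,\qquad |1-g|\le4|\lambda|/w\le1\ \text{ on }[-s,s].$$
Set $\rho=1-(1-g^2)^4$. On $\Sigma_T$ we have $g^2\le s/|\lambda|\le1$, so $0\le\rho\le4s/|\lambda|$. On $[-s,s]$ we have $|1-\rho|\lesssim\lambda^4/w^4\le|\lambda|s/T^2$. Since $A_\rho=\operatorname{diag}(\lambda\rho,0)+(1-\rho)V$, it follows that
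$$\|A_\rho-C_\infty\|\lesssim s\ \text{ on }\Sigma,\qquad\deg A_\rho\le8E(s).\tag{7}$$

*Cheap approximations.* Lemma 3 with $a=T$ and $\omega=1/2$ gives a polynomial $r$ of degree at most $E(T)$ with $r(0)=1$, $|r|\le1/2$ on $\Sigma_T$, and $|1-r|\le4|\lambda|/T$ on $[-s,s]$.

Let $\ell=\lfloor\log_2(T/s)\rfloor$. For $1\le k\le\ell$, put $C_k=(1-r^k)^3V$. This is a polynomial matrix, since $r(0)=1$.

On $\Sigma_T$, $\|C_k-C_\infty\|\lesssim T2^{-k}$. On $[-s,s]$, the inequality $s/T\le2^{-k}$ gives $|1-r^k|\lesssim k|\lambda|/T$, and hence $\|C_k\|\lesssim k^3s^2/T\lesssim s\le T2^{-k}$. Thus
$$\|C_k-C_\infty\|\lesssim T2^{-k}\ \text{ on }\Sigma,\qquad\deg C_k\le3kE(T).\tag{8}$$

*The schedule.* Put $C_0=0$, $A_k=C_k-C_{k-1}$ for $k\le\ell$, and $A_{\ell+1}=A_\rho-C_\ell$. Discard any zero pieces. By (7) and (8), we may take $M_k=cT2^{-k}$ for $k\le\ell$ and $M_{\ell+1}=cs$, with an absolute constant $c$. Choose
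$$N_k=\lceil c'T2^{-k/2}\rceil\quad(k\le\ell),\qquad N_{\ell+1}=\lceil c's\rceil.$$
For a large absolute constant $c'$, we have $\sum_kM_k/N_k\le1/16$. Because $T2^{-k/2}\ge s\ge1/\sqrt2$, rounding changes only constants. The cost is at most a constant times
$$TE(T)\sum_{k\ge1}k2^{-k/2}+sE(s)+s\ell E(T)\lesssim TE(T)+sE(s)\le2K.\qquad∎$$

### A.4 Proof of Theorem 4

Here we rescale so that $\mu_p=\mu_q=1$. We may assume $L_p\ge L_q$, since exchanging the players and changing the sign of one variable preserves $B$. Then $L_q\ge2$ and $T^2=L_p\delta_y$.

Put $\bar m=\max\{1,m\}$. Since $E(t)=E(m)$ for $0<t\le m$, it suffices to consider a fixed $t\in[\bar m,T]$ with $E(t)\ge1$. Let
$$\psi_1(\lambda)=\frac1{1+\lambda^2},\qquad\psi_2(\lambda)=\frac\lambda{1+\lambda^2}.$$

**Lemma 5.** There are an integer $n\ge1$ with $n\gtrsim E(t)$ and finitely supported probability measures $\sigma_\pm$ on $\Sigma$ with the following properties. Their moments of degree less than $n$ agree. The numbers
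$$g_\pm=\int\psi_1\,d\sigma_\pm,\qquad\Delta=g_+-g_-,\qquad\Gamma=\int\psi_2\,d(\sigma_+-\sigma_-)$$
satisfy $\Delta\ge0$, $g_-\lesssim t^{-2}$ and $\Delta+|\Gamma|\gtrsim1/\bar m$.

*Proof.* **Case 1: $t\ge15m$.** Let $n=E(t)$. Every $g$ of degree less than $n$ satisfies $|g(0)|\le2\|g\|_t$. Lemma 2 with $a=t$ and $w=t/2$ gives $|g_j|\le2(3/t)^j\|g\|_t$, and hence $|g(\lambda_0)|\le\frac52\|g\|_t$.

By separation and Carathéodory's theorem, there are finitely many $\zeta_i\in\Sigma_t$ and reals $c_i$ such that
$$g(\lambda_0)=\sum_ic_ig(\zeta_i)\quad(\deg g<n),\qquad\sum_i|c_i|\le\tfrac52.$$
Taking $g=1$ shows $\sum_ic_i=1$. Thus the sum $c_+$ of the positive $c_i$ is at most $7/4$. Writing $[\lambda]$ for a unit mass at $\lambda$, put
$$\sigma_+=\frac1{c_+}\Big([\lambda_0]+\sum_{c_i<0}|c_i|[\zeta_i]\Big),\qquad\sigma_-=\frac1{c_+}\sum_{c_i>0}c_i[\zeta_i].$$
The moments agree, and $g_-\le1/(1+t^2)$. Since $(1+m^2)/(1+t^2)\le0.503$,
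$$\Delta\ge\frac{4/7-0.503}{1+m^2}\ge\frac1{15(1+m^2)}.$$
This suffices if $m\le1$. If $m>1$, then also $|\Gamma|\ge\frac47\big(\frac1{2m}-\frac5{2t}\big)\ge\frac1{6m}$.

**Case 2: $t<15m$.** Now $m>1/15$. Let $n$ be the least integer for which there are polynomials $f_1,f_2$ of degree at most $n$ with $|f_i-\psi_i|\le10^{-9}/m$ on $\Sigma$. We first show that $n\gtrsim E(m)$.

We have $\psi_1-\mathrm i\psi_2=1/(1+\mathrm i\lambda)$. By Assumption 3(b), the values of this function at $\lambda_0$ and $\lambda_1$ differ by at least $m/(1+9m^2)\ge1/(234m)$. So one of $f_1,f_2$, call it $f$, satisfies $|f(\lambda_1)-f(\lambda_0)|\ge1/(500m)$. In particular, $n\ge1$.

Also $|f|\le2/m$ on $\Sigma$. With $a=10^5m$, the polynomial $h=(f-f(\lambda_0))/(\lambda-\lambda_0)$ therefore satisfies
$$|h(\lambda_1)|\ge\frac1{1000m^2},\qquad\|\lambda h\|_a\le\frac8m.$$

There must be a polynomial $\rho$ of degree at most $n$ with $\rho(0)=1$ and $\|\lambda\rho\|_a\le a$. Otherwise Lemma 2 applies with $w=a$ and gives $|h_j|\le(2/a)^j\cdot8/(ma)$ for all $j\ge0$. Since $|\lambda_1|\le3m$, this would imply $|h(\lambda_1)|\le16/(10^5m^2)$, a contradiction.

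By Lemma 3, we may assume that $|\lambda\rho|\le8a$ and $|\rho|\le1+7|\lambda|/a\le1+\lambda^2/2$ on $\Sigma$. As $1-\lambda\psi_2=\psi_1$, on $\Sigma$ we get
$$|\rho\,(1-\lambda f_2)|\le\frac{1+\lambda^2/2}{1+\lambda^2}+\frac{8a\cdot10^{-9}}m\le1-\frac1{452}+8\cdot10^{-4}<1-10^{-3}.$$
The $700$-th power of this polynomial is admissible for $E(m)$. Hence $E(t)\le E(m)\le2100\,n$.

By minimality of $n$, one of $\psi_1,\psi_2$ is at uniform distance more than $10^{-9}/m$ on $\Sigma$ from the polynomials of degree less than $n$. By duality and Carathéodory's theorem, there is a finitely supported signed measure of total variation one that annihilates these polynomials and gives that function an integral of at least $10^{-9}/m$.

This measure annihilates constants, so it has the form $(\sigma_+-\sigma_-)/2$ with probability measures $\sigma_\pm$. Exchange them if necessary to make $\Delta\ge0$. Finally, $g_-\le m^{-2}\le225t^{-2}$. ∎

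We now build quadratic instances
$$p(x)=\tfrac12x^TPx-b^Tx,\qquad q(y)=\tfrac12y^TQy-b'^Ty.$$
Call subspaces $V_0\subset V_1\subset\cdots$ a *filtration* if
$$b,b'\in V_0,\qquad PV_i\subset V_i,\qquad QV_i\subset V_i,\qquad BV_i\subset V_{i+1}.$$

**Lemma 6.** There is $0<\theta\lesssim\delta/t$ such that, for every $k\ge1$, some admissible quadratic instance with $3k$ blocks of coordinates has the following properties.

1. Its solution is nonzero, and its blocks satisfy $(x_j^*,y_j^*)=e^{-(j-1)\theta}(x_1^*,y_1^*)$.
2. It has a filtration in which $V_N$ vanishes on the middle $k$ blocks whenever $N<kn$.

*Proof.* **One block.** Let $J$ be the diagonal matrix listing the atoms of $\sigma_+$ and then those of $\sigma_-$. Let $e_\pm$ be the unit vector whose entries are the square roots of the weights of $\sigma_\pm$ on its own coordinates, and zero elsewhere. Put $u=(e_++e_-)/\sqrt2$ and $v=(e_+-e_-)/\sqrt2$. For any function $\phi$,
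$$\langle u,\phi(J)u\rangle=\langle v,\phi(J)v\rangle=\tfrac12\!\int\!\phi\,d(\sigma_++\sigma_-),\qquad\langle u,\phi(J)v\rangle=\tfrac12\!\int\!\phi\,d(\sigma_+-\sigma_-).\tag{9}$$
In particular, $\langle u,J^iv\rangle=0$ for $0\le i<n$.

**The chain.** Let $B$ be the direct sum of $3k$ copies of $J$, and let $u_j,v_j$ be the copies of $u,v$ in block $j$. With $\beta_p=(L_p-1)/2$ and $\beta_q=(L_q-1)/2$, set
$$P=I+\beta_p\sum_{j=1}^{3k-1}(v_j-u_{j+1})(v_j-u_{j+1})^T,\qquad Q=I+\beta_q\sum_{j=1}^{3k-1}(v_j+u_{j+1})(v_j+u_{j+1})^T.$$
The vectors in each sum are orthogonal and have squared norm $2$. Hence $I\preceq P\preceq L_pI$ and $I\preceq Q\preceq L_qI$.

**The solution.** For $0\le j\le3k$, put $f_j=fe^{-j\theta}$ and $f_j'=f'e^{-j\theta}$, with $f,f',\theta$ to be chosen. Define the blocks $x_j,y_j$ by
$$x_j+Jy_j=r_j:=f_{j-1}u-f_jv,\qquad y_j-Jx_j=r_j':=-f'_{j-1}u-f'_jv.\tag{10}$$
Explicitly, $x_j=\psi_1(J)r_j-\psi_2(J)r_j'$ and $y_j=\psi_2(J)r_j+\psi_1(J)r_j'$. By (9),
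$$\langle v,x_j\rangle-\langle u,x_{j+1}\rangle=(\Delta\cosh\theta-g_+-g_-)f_j+\Gamma\sinh\theta\,f_j',$$
$$\langle v,y_j\rangle+\langle u,y_{j+1}\rangle=-(\Delta\cosh\theta+g_++g_-)f_j'+\Gamma\sinh\theta\,f_j.$$
We require these quantities to equal $f_j/\beta_p$ and $f_j'/\beta_q$, respectively. Put
$$\xi=\cosh\theta-1,\qquad a_p=1/\beta_p+2g_-,\qquad a_q=1/\beta_q+2g_+.$$
A nonzero pair $(f,f')$ meets the requirement exactly when
$$(a_p-\Delta\xi)(a_q+\Delta\xi)=\Gamma^2\xi(\xi+2).\tag{11}$$
At $\xi=0$ the left side is larger. If $\Delta>0$, the left side vanishes at $a_p/\Delta$. If $\Delta=0$, then $\Gamma\ne0$ and the right side is unbounded. So (11) has a root $\xi>0$ with $\Delta\xi\le a_p$. Fix this root and a corresponding pair $(f,f')$.

With these choices, all interior terms cancel in $Px+By$ and $Qy-Bx$. What remains is
$$b:=Px+By=f_0u_1-f_{3k}v_{3k},\qquad b':=Qy-Bx=-f_0'u_1-f_{3k}'v_{3k}.$$
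For these linear terms, $(x,y)$ is the saddle point. It is nonzero and geometric by (10).

**The decay rate.** We have $a_p\le a_q$, and
$$a_p\lesssim\frac1{L_p}+\frac1{t^2}\lesssim\frac{\delta_y}{t^2},\qquad a_q\lesssim\frac1{L_q}+\frac1{\bar m^2}\lesssim\frac{\delta_x}{\bar m^2}.$$
The first estimate uses $t^2\le L_p\delta_y$. Equation (11) gives $\Gamma^2\xi\le a_pa_q$.

By Lemma 5, $|\Gamma|\gtrsim1/\bar m$ or $\Delta\gtrsim1/\bar m$. In the first case, $\xi\lesssim\delta^2/t^2$. In the second case, $\Delta\le\bar m^{-2}$ forces $\bar m\lesssim1$, so $\xi\le a_p/\Delta\lesssim\delta^2/t^2$. In both cases $\theta\le\sqrt{2\xi}\lesssim\delta/t$.

**The filtration.** For $0\le j\le3k$, let $\mathcal N_j=\operatorname{span}\{v_j,u_{j+1}\}$, where $v_0=u_{3k+1}=0$. Let $V_N$ be the sum of the spaces $B^i\mathcal N_j$ with
$$i+n\min\{j,3k-j\}\le N.$$
Clearly $b,b'\in V_0$ and $BV_N\subset V_{N+1}$. The matrices $P-I$ and $Q-I$ always map $B^i\mathcal N_j$ into the sum of $\mathcal N_j$ and its neighbours $\mathcal N_{j\pm1}$. By (9), they map it into $\mathcal N_j$ if $i<n$. Hence $P$ and $Q$ preserve $V_N$.

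If $N<kn$, only indices $j\le k-1$ and $j\ge2k+1$ occur. Thus $V_N$ vanishes on blocks $k+1,\dots,2k$. ∎

**Lemma 7.** Take a quadratic instance with solution $(x^*,y^*)$ and a filtration, and a method that uses at most $N$ products with $B$. There is another instance, with the same spectra of $P,Q,B$ and the same norms of the two solution components, on which the following holds with probability at least $3/4$. The squared errors of the output in $x$ and $y$ are at least $\frac12\operatorname{dist}^2(x^*,V_N)$ and $\frac12\operatorname{dist}^2(y^*,V_N)$, respectively.

*Proof.* Let $D$ be the dimension of the given instance, let $N'$ bound the total number of calls, and put $d'=8D(N'+2)$. In $\mathbb R^D\otimes\mathbb R^{d'}$, use the matrices $P\otimes I$, $Q\otimes I$, $B\otimes I$ and the vectors $b\otimes e_1$, $b'\otimes e_1$. Rotate this instance by a Haar-random orthogonal matrix $U$, and fix the method's random seed.

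We reveal $U$ gradually, keeping a subspace $H$ on which $U^T$ is known. Initially $H$ is spanned by the two rotated linear terms. When the method submits a query, first add the query to $H$. Then add its product with the requested matrix, which is the image under $U$ of an already known vector. At the end, add the two output vectors. The revealed information determines all oracle answers.

By invariance of Haar measure, at each stage $U$ is conditionally uniform among the orthogonal maps that agree with the revealed values. Suppose a submitted vector has a nonzero component orthogonal to $H$. The image of this component under $U^T$ then has a uniform direction in $(U^TH)^\perp$. We may generate that direction by projecting a fresh standard Gaussian vector onto $(U^TH)^\perp$.

Draw all $N'+2$ Gaussian vectors in advance, and view them as $D\times d'$ matrices. Let $\mathcal G\subset\mathbb R^{d'}$ be the span of their rows. The space $\mathbb R^D\otimes\mathcal G$ contains these vectors and is invariant under all three matrices. By induction, after $i$ products with $B$,
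$$U^TH\subset V_i\otimes e_1+\mathbb R^D\otimes\mathcal G.$$
Projecting onto $V_N^\perp\otimes\mathcal G^\perp$ shows that the error in $x$ is at least $\operatorname{dist}(x^*,V_N)\operatorname{dist}(e_1,\mathcal G)$. The same holds for $y$.

The law of $\mathcal G$ is rotation invariant, and $\dim\mathcal G\le d'/8$. By Markov's inequality, $\operatorname{dist}^2(e_1,\mathcal G)\ge1/2$ with probability at least $3/4$. Averaging over the seed and over $U$ yields a fixed $U$ with the stated property. ∎

**Proof of Theorem 4.** Suppose the method uses at most $N$ products, and let $k=\lfloor N/n\rfloor+1$. In Lemma 6, the middle blocks carry the fraction
$$\frac{e^{-2k\theta}}{1+e^{-2k\theta}+e^{-4k\theta}}\ge\frac{e^{-2k\theta}}3$$
of both $\|x^*\|^2$ and $\|y^*\|^2$. By Lemma 7, success with probability $1/2$ requires $\varepsilon\ge e^{-2k\theta}/6$. Therefore
$$N\ge n\Big(\frac1{2\theta}\log\frac1{6\varepsilon}-1\Big).$$
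By (3), $\theta\lesssim\delta/t\le\sqrt2$. So for a small absolute $\varepsilon_0$, we get $N\gtrsim(t/\delta)E(t)\log(1/\varepsilon)$. Taking the supremum over $t$ proves the bound on products.

For $\nabla p$ we use Nesterov's example [14] in dimension $3k$. Take $B=\lambda_0I$, $Q=L_qI$, $b'=0$ and
$$P=\mu_pI+\tfrac14(L_p-\delta_x)\operatorname{tridiag}(-1,2,-1).$$
Put $x_j^*=\big(\frac{\sqrt{\kappa_x}-1}{\sqrt{\kappa_x}+1}\big)^j$ and $y^*=\lambda_0x^*/L_q$. Then $b=Px^*+By^*$ is supported on the first and last coordinates.

The spaces spanned by the first and last $i+1$ coordinates form a filtration with the roles of $P$ and $B$ exchanged. The proof of Lemma 7 is unaffected by this exchange. The preceding argument, with $n=1$ and $\theta\lesssim1/\sqrt{\kappa_x}$, gives the bound for $\nabla p$. The bound for $\nabla q$ is symmetric. ∎

### A.5 Proof of Corollary 2

We use the classical Chebyshev estimates. For $0<b\le L/2$ and $0<\eta\le1/2$, the least degree of a polynomial with $r(0)=1$ and $|r|\le\eta$ on $[b,L]$ has order $\sqrt{L/b}\,\log(1/\eta)$. On $[-L,-b]\cup[b,L]$ it has order $(L/b)\log(1/\eta)$. In the second case, $r$ can be taken even, with $0\le r\le1$ on $[-b,b]$.

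We also use the following observation. If $\varphi(0)=0$, $\varphi'(0)=1$ and $|\varphi|\le t/2$ on $\Sigma$, then $\varphi/\lambda$ shows that $E(t)<\deg\varphi$.

**Rows 1 and 4.** For $\max\{m,\mu\}\le t\le L$, the Chebyshev estimates give $tE(t)\asymp L$ and $tE(t)\asymp\sqrt{Lt}$, respectively. For $t>L$, we have $E(t)=0$.

**Row 2.** We have $E(T)\ge E(b)\asymp L/b$, and $E(t)=E(b)$ for $s<t\le T$. The polynomial of Lemma 4 has modulus at most $4s/b$ on $\Sigma_b$. Together with $E(s)\ge E(b)$, this gives $E(s)\gtrsim(L/b)\log(b/s)$.

For the upper bound at $t\le s$, let $\chi_{a,n}(z)=(a/n)\sin(n\arcsin(z/a))$ with $n$ odd. This is a polynomial of degree $n$ with derivative $1$ at zero, and $|\chi_{a,n}(z)|\le\min\{|z|,a/n\}$ on $[-a,a]$.

Take the even polynomial $r$ above with $\eta=1/2$, the least odd $n\ge L/b$, and $j=\lceil\log_2(b/s)\rceil$. Then $|\chi_{L,n}r^j|\le s$ on $\Sigma$. Composing with $\chi_{s,n'}$, where $n'$ is the least odd integer at least $2s/t$, gives a suitable $\varphi$. Thus $tE(t)\lesssim s(L/b)\log(b/s)$.

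**Row 3.** It suffices to show that $tE(t)\asymp\sqrt{L(\nu+t)}$ for $0<t\le L$.

Lemma 4 at scale $t$ gives $\varphi=\lambda\rho$ of degree at most $E(t)$, with $\varphi'(0)=1$ and $|\varphi|\lesssim t$ on $[-\nu,L]$. Markov's inequality for polynomial derivatives gives $E(t)^2t\gtrsim L$. Bernstein's inequality gives $E(t)t\gtrsim\sqrt{\nu L}$. Together they prove the lower bound.

For the upper bound, put $\nu'=\nu+t\le2L$. Map $[-\nu',L]$ affinely onto $[-1,1]$ so that $0$ goes to $\cos\vartheta$ with $0<\vartheta\le\pi/2$. Then $\sin\vartheta=2\sqrt{\nu'L}/(\nu'+L)$. The transplanted Chebyshev polynomial of degree $n$ has derivative of modulus $n|\sin n\vartheta|/\sqrt{\nu'L}$ at zero.

Since $1/\vartheta\lesssim\sqrt{\nu'L}/t$, there is an integer $n\asymp\sqrt{\nu'L}/t$ with $n\ge8\sqrt{\nu'L}/t$ and $|\sin n\vartheta|\ge1/2$. Subtract the value of this polynomial at zero and divide by its derivative there. The result is a polynomial $\varphi$ with $\varphi(0)=0$, $\varphi'(0)=1$ and $|\varphi|\le t/2$ on $\Sigma$. ∎
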